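# Rank Calibration in Exponential Selection: The Optimal Radius of Local Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Private selection returns one of $m$ public candidates whose data-dependent score is nearly maximal. Nguyen and Vullikanti run the exponential mechanism at a privately released upper bound on local sensitivity, obtained from a public grid, a sensitivity hierarchy, or a smooth bound. We first show that no privately released bound can, for all scores, follow the local sensitivity within a finite radius of the input.

We then give a selector that does follow it, by releasing a rank instead of a scale. Put $D=\varepsilon/\delta$, and let $\ell(k)$ be the number of binary logarithms needed to bring $k$ down to $D$. Call a candidate good if its regret is at most $O(\varepsilon^{-1}\log(kD))$ times the largest local sensitivity within distance $O(2^{\ell(k)}\varepsilon^{-1}\log D)$ of the input. For all $k$ simultaneously, if at most $k$ candidates are good, our $(\varepsilon,\delta)$-DP selector returns a good one with probability one. It needs no floor, cap, or smoothness parameter, and $k=m$ gives an unconditional bound.

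We prove that both the radius and the factor are optimal, up to absolute constants, among all mechanisms. We also improve the certificate-search and hierarchy guarantees of Nguyen and Vullikanti.

## 1 Introduction

A selection query asks for a candidate $r$ in a public range $\mathcal R$ of size $m$ that maximizes a score $q(x,r)$ on a private dataset $x$. The standard solution under differential privacy (DP) is the exponential mechanism (EM) [14]. Its regret is proportional to the global sensitivity of $q$, which can be huge or infinite even when $q$ barely changes near $x$.

Nguyen and Vullikanti [15] study how local sensitivity can replace global sensitivity. Direct substitution is not private. Their Theorem 5.2 shows that one can privately release an upper bound $B$ on the local sensitivity and then run EM at scale $B$, with regret $O(B\varepsilon^{-1}\log(m/\rho))$ at confidence $1-\rho$. Each of their constructions of $B$ uses global information: a grid that ends above the global sensitivity, a hierarchy that ends in a public constant, or a bound that is smooth on all datasets.

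We seek a guarantee that depends only on datasets near $x$. Let $\mathrm{LS}^{(t)}_q(x)$ be the largest local sensitivity within distance $t$ of $x$. We want the output $R$ to satisfy

$$\Pr\bigl[\mathrm{Reg}_q(x,R)>A\cdot \mathrm{LS}^{(t)}_q(x)\bigr]\le\rho\qquad\text{for every }x. \tag{1}$$

We call $t$ the *radius* and $A$ the *factor*. Since $\mathrm{LS}^{(t)}_q(x)$ can grow arbitrarily fast in $t$, a smaller radius can reduce the bound by an arbitrary amount. Our question is: *what are the smallest radius and factor for which (1) can be achieved for every score, without public information about its scale?*

### 1.1 Contributions

Put $D=\varepsilon/\delta$. Define $D_0=D$, $D_{\ell+1}=2^{D_\ell}$, and $\ell(k)=\min\{\ell\ge0:k\le D_\ell\}$. Thus $\ell(k)$ is within one of $\max\{0,\log^*k-\log^*D\}$, and $\ell(k)\le1$ for all $k\le2^{\varepsilon/\delta}$.

- **Private upper scales do not suffice.** Whatever kernel releases $B$, the regret bound of [15, Theorem 5.2] does not give (1) for all scores with finite $t$ and $A$, even when $m=2$ (Proposition 4.1).

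- **Rank calibration.** We give one mechanism with the following guarantee for every $k$. If at most $k$ candidates have regret at most $A_k\,\mathrm{LS}_q^{(T_k)}(x)$, it always returns one of them (Theorems 5.3 and 5.4). Here
$$T_k=O\bigl(2^{\ell(k)}\varepsilon^{-1}\log D\bigr),\qquad A_k=O\bigl(\varepsilon^{-1}\log(kD)\bigr).$$
Neither quantity depends on $m$ or on the range of the scores.

- **The optimal radius and factor.** Let
$$E=\min\{m/\rho,\,D\},\qquad \tau=\frac{2^{\ell(m)}\log E}{\varepsilon},\qquad \alpha=\frac{\log(mE)}{\varepsilon}. \tag{2}$$
Guarantee (1) is achievable with $t=O(\tau)$ and $A=O(\alpha)$ together. No finite factor permits a radius of smaller order, and no radius permits a factor of smaller order (Corollary 5.5 and Theorem 6.2).

- **Certificates and hierarchies.** On a grid of $J$ scales, we replace the factor $\log J$ in the certificate requirement of [15] by $2^{\ell(\min\{m,J\})}$. For hierarchies, we avoid dividing the budget among levels and prove a lower bound of the same form (Section 7).

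**Table 1.** Guarantees of the form (1), up to constants. The Propose-Test-Release (PTR) row uses exact distances and a grid of ratio two, and its scale never falls below the floor.

| Method | Public scale information | Radius | Factor |
|---|---|---|---|
| Standard EM [14] | Global sensitivity | $\infty$ | $\varepsilon^{-1}\log\frac m\rho$ |
| Inverse sensitivity, dampening [1, 12] | None | $\varepsilon^{-1}\log\frac m\rho$ | $\varepsilon^{-1}\log\frac m\rho$ |
| Adaptive PTR [15] | Floor, cap, $J$ scales | $\varepsilon^{-1}\log J\,\log\frac{\log J}{\delta\rho}$ | $\varepsilon^{-1}\log\frac m\rho$ |
| **Corollary 5.5** | None | $\tau$ | $\alpha\le2\varepsilon^{-1}\log\frac m\rho$ |
| **Lower bound** | Any | $\tau$ | $\alpha$ |

### 1.2 Structure of the paper

Section 2 fixes notation and states three tools, and Section 3 reviews earlier work. Section 4 gives the obstruction for private scales. Section 5 presents rank calibration, and Section 6 proves its optimality. Section 7 contains the applications. The appendices prove the auxiliary tools.

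## 2 Preliminaries

As in [15], datasets are the vertices of an undirected graph $(\mathcal X,\sim)$ with path distance $d$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in F]\le e^\varepsilon\Pr[\mathcal M(x')\in F]+\delta$ for all $x\sim x'$ and all events $F$.

Throughout, $0<\varepsilon\le1$, $D\ge100$, $m\ge2$ and $0<\rho\le1/10$. Logarithms are natural unless marked, and hidden constants are absolute. Corollary 5.5 and Theorem 6.2 also allow $\delta=0$, with $D=\infty$ and $\ell(m)=0$.

Iterating the definition gives group privacy: if $d(x,y)\le n$, then

$$\Pr[\mathcal M(x)\in F]\le e^{n\varepsilon}\bigl(\Pr[\mathcal M(y)\in F]+1/D\bigr). \tag{3}$$

**Scores and sensitivity.** The regret, or gap, of $r$ is
$$\mathrm{Reg}_q(x,r)=g(x,r)=\max_a q(x,a)-q(x,r).$$
The sorted gaps are $0=g_1(x)\le\dots\le g_m(x)$. On an edge $x\sim x'$, put $\omega=\max_r|q(x,r)-q(x',r)|$. Each order statistic of the scores changes by at most $\omega$ across the edge, so each $g(\cdot,r)$ and each $g_i$ changes by at most $2\omega$.

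The local sensitivity $\mathrm{LS}_q(x)$ is the supremum of $\omega$ over edges at $x$, and $\mathrm{LS}^{(t)}_q(x)=\sup_{d(x,y)\le t}\mathrm{LS}_q(y)$.

EM with scale $b$ and budget $\eta$ uses weights $\exp(\eta q(x,r)/(2b))$. Its likelihood ratio is at most $e^\eta$ on edges with $\omega\le b$, and its regret is at most $2b\eta^{-1}\log(m/\rho)$ with probability at least $1-\rho$ [10, 14].

**Definition 2.1 (Envelope).** An *envelope* is a family $\gamma_x(t)\in[0,\infty]$, nondecreasing in the integer $t\ge0$, such that $\gamma_x(0)\ge\mathrm{LS}_q(x)$ and $\gamma_{x'}(t)\le\gamma_x(t+1)$ whenever $x\sim x'$.

This is a candidate-independent form of admissibility [12], with the values $0$ and $\infty$ allowed. The family $\mathrm{LS}^{(t)}_q(x)$ is an envelope. Our mechanism accepts any envelope, so exact sensitivities need not be computed.

**Closeness.** Two laws $P,P'$ are *$\eta$-close* if $P(F)\le e^\eta P'(F)+\eta/D$ for every $F$, and likewise with $P,P'$ exchanged. Thus $(\varepsilon,\delta)$-DP means $\varepsilon$-closeness on every edge.

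By basic adaptive composition [10, Theorem 3.16 and Appendix B], closeness parameters add over rounds. It suffices to check each round on histories that have positive probability under *both* inputs. Indeed, if a history is impossible under one input, we can redefine that input's next round to equal the other's without changing either law.

**Truncated Gibbs laws.** For a real function $u$ on a countable set, write $u_+=\max\{u,0\}$. Let $\mathrm{TG}(u)$ be the law with weights $e^{u_+}-1$. It returns only points where $u>0$.

**Lemma 2.2 (Truncation).** Let $0<\eta\le1$. Suppose each of $u,u'$ is positive at no more than $M$ points and has maximum at least $\log(2MD)$. If $\|u_+-u'_+\|_\infty\le\eta/2$, then $\mathrm{TG}(u)$ and $\mathrm{TG}(u')$ are $\eta$-close.

For $a<b$, let $\mathrm{Test}(v;a,b)$ sample from $\mathrm{TG}(u)$, where
$$u(\mathsf{stop})=3\log D\cdot\frac{v-a}{b-a},\qquad u(\mathsf{go})=3\log D\cdot\frac{b-v}{b-a}.$$
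It can stop only if $v>a$, and it can go on only if $v<b$. The larger value is at least $\frac32\log D\ge\log(4D)$. By Lemma 2.2, the tests at $v$ and $v'$ are $\eta$-close whenever

$$|v-v'|\le\frac{\eta(b-a)}{6\log D}. \tag{4}$$

**Chains.** A *chain* is a nondecreasing sequence of integers. A chain $z_1,\dots,z_n$ has *width* $z_n-z_1$, and an *interior point* is an integer in $[z_1,z_n]$.

Chains $z,z'$ of equal length *interlace* if $z_i\le z'_{i+1}$ and $z'_i\le z_{i+1}$ for all $i$. The numbers of their entries in any half-line then differ by at most one, and in any interval by at most two.

**Lemma 2.3 (Finding an interior point).** Let $0<\eta\le1$ and $\sigma=\lceil\eta^{-1}\log D\rceil$. There are increasing integers $n_\ell=n_\ell(\eta)$ with
$$24\cdot2^\ell\sigma\le n_\ell\le1104\cdot2^\ell\sigma,$$
and algorithms $\mathrm{IP}_\ell$ on chains of length $n_\ell$ and width at most $2D_\ell$, with two properties. The output is always an interior point, and the output laws on interlacing chains are $\eta$-close.

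**Lemma 2.4 (Necessary chain length).** Let $N_0=\lceil D\rceil$ and $N_{j+1}=N_j^{N_j}$. Then $N_j\le D_{j+1}$. Suppose that for every $n\ge n^*\ge1$, some algorithm is $\varepsilon$-close on interlacing inputs and finds an interior point of each length-$n$ chain in $\{0,\dots,N_j-1\}$ with failure probability at most $1/10+1/N_j$. Then $n^*\ge2^j\log D/(4\varepsilon)$.

These three lemmas adapt known techniques, credited below, and we do not count them among our contributions. Appendix A proves the exact forms we need.

## 3 Related work

Smooth sensitivity [16] and PTR [9] are the classical ways to use local sensitivity. Chaves et al. [7] apply smooth sensitivity to noisy maximization, and [15] develops both approaches for EM. Inverse sensitivity [1] and local dampening [12] yield (1) under pure DP with radius $O(\varepsilon^{-1}\log(m/\rho))$. We use their argument when $m/\rho\le D$.

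The closest mechanism to ours is the large margin mechanism of Chaudhuri, Hsu and Song [6]. The idea of privately finding the *number* of near-maximizers and then sampling among them is theirs. Their search and their temperature both use a public global sensitivity. We take the temperature from the margin itself and find the rank from an envelope. Lemma 2.2 is a variant of their restricted EM and of the choosing mechanism of [2].

The interior point problem was formulated in [5], and its interlacing version appears in [4, 8]. Lemma 2.3 follows the recursion on interval lengths of Beimel, Nissim and Stemmer [2]. Cohen et al. [8] established the rate $\widetilde\Theta(2^{\log^*N})$ on $N$ points. Lemma 2.4 is a form of their lower bound and uses the random-prefix argument of [5].

Linder et al. [13] use interior points to release a numeric function with a public finite ordered range. One can likewise run an interior point algorithm on a public grid of scales, but the radius then depends on the grid. Here the scores are arbitrary reals and the candidates are unordered. Our contribution is to connect selection to interior points in both directions without any such range.

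Lower bounds of order $\varepsilon^{-1}\log m$ on the factor are known in related forms [6, 11, 17]. We include a short proof that covers our whole range of $\delta$.

## 4 Why private upper scales fail

Our hard instances use the *lattice* $\mathbb Z^V$, where $V$ is finite and $s\sim s'$ means $\|s-s'\|_\infty=1$.

For a chain $z$ of length $n$ in $\{0,\dots,N-1\}$, put $c_i(z)=\#\{l:z_l\ge i\}$ for $1\le i\le N$. Then

$$c_i(z)=n\quad(i\le z_1),\qquad c_i(z)=0\quad(i>z_n). \tag{5}$$

Interlacing chains give equal or adjacent vectors $c(z)$.

**Proposition 4.1 (No private scale has finite radius).** Fix an integer $t\ge0$, a finite $A>0$, and a floor $b_0>0$. There is a two-candidate score of finite global sensitivity for which no $(\varepsilon,\delta)$-DP release $B$ satisfies
$$\mathrm{LS}_q(x)\le B\le A\max\{b_0,\mathrm{LS}^{(t)}_q(x)\}$$
with probability at least $9/10$ at every $x$.

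*Proof.* Choose $j$ with $2^j\log D/(4\varepsilon)>t+2$. Put $N=N_j$, $\Lambda=2A+2$ and $W=b_0\Lambda^N$. On $\mathbb Z^N$, define
$$q(s,1)=W\sum_{i=1}^N\Lambda^{-i}\operatorname{sgn}(s_i),\qquad q(s,2)=0,$$
where $\operatorname{sgn}(0)=0$.

Let $z$ have length $n\ge t+2$, and put $s=c(z)$. By (5), coordinate $z_n+1$ is zero, so $\mathrm{LS}_q(s)\ge W\Lambda^{-z_n-1}\ge b_0$. Coordinates $i\le z_1$ stay positive within distance $t+1$ of $s$. Hence
$$A\cdot\mathrm{LS}^{(t)}_q(s)\le\frac{2AW\Lambda^{-z_1}}{\Lambda-1}<W\Lambda^{-z_1}.$$
A successful release therefore makes $\lceil\log_\Lambda(W/B)\rceil-1$ an interior point of $z$. This contradicts Lemma 2.4. ∎

## 5 Rank-calibrated selection

Proposition 4.1 exploits the unbounded number of possible scales. A score vector, however, has only $m$ gaps. We privately choose one of them by its rank and use it to set the temperature. The value of that gap is never released.

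### 5.1 A margin-normalized Gibbs law

For $1\le k<m$ with $g_{k+1}(x)>0$, define

$$P_x^k(r)\propto\Bigl((2kD)^{\,1-g(x,r)/g_{k+1}(x)}-1\Bigr)_+. \tag{6}$$

This law contains no sensitivity parameter. Its outputs have gap below $g_{k+1}(x)$, and hence at most $g_k(x)$. A very large temperature therefore does not harm the regret.

**Lemma 5.1 (Edgewise privacy of a margin).** Let $x\sim x'$ and $0<\eta\le1$. If $g_{k+1}(x)$ and $g_{k+1}(x')$ are both positive and at least $4\eta^{-1}\omega\log(2kD)$, then $P_x^k$ and $P_{x'}^k$ are $\eta$-close.

*Proof.* Write $G=g_{k+1}(x)$ and $v(r)=1-g(x,r)/G$. Let $q_{(i)}$ be the $i$th largest score at $x$, and use primes for $x'$.

Suppose $v=v(r)\ge0$. Then $q(x,r)=vq_{(1)}+(1-v)q_{(k+1)}$ is a convex combination, and
$$G'\,\bigl(v'(r)-v\bigr)=q(x',r)-vq'_{(1)}-(1-v)q'_{(k+1)}.$$
Replacing $x'$ by $x$ makes the right side zero, so its absolute value is at most $2\omega$. The case $v'(r)\ge0$ is symmetric. In the remaining case both positive parts vanish. Thus
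$$\|v_+-v'_+\|_\infty\le\frac{2\omega}{\min\{G,G'\}}\le\frac{\eta}{2\log(2kD)}.$$
Each of $v,v'$ has maximum one and is positive at no more than $k$ points. Apply Lemma 2.2 with $u=v\log(2kD)$ and $M=k$. ∎

### 5.2 The rank chain

Fix an envelope $\gamma$. Put $\eta=\varepsilon/4$ and $K=100\eta^{-1}\log D$. Let $\lambda_k$ be the least number in $\{1,2,4,\dots\}$ with $k\le D^{\lambda_k}$.

Call a rank $k\in\{1,\dots,m\}$ *$t$-separated at $x$* if $k=m$ or

$$g_{k+1}(x)>(K\lambda_k+2t)\,\gamma_x(t). \tag{7}$$

For $t\ge1$, let $z_t(x)$ be the least $t$-separated rank.

**Lemma 5.2 (Ranks interlace).** The sequence $z(x)$ is a chain in $\{1,\dots,m\}$. If $x\sim x'$, then $z(x)$ and $z(x')$ interlace.

*Proof.* The right side of (7) is nondecreasing in $t$, so $z(x)$ is a chain. Suppose $k<m$ is $(t+1)$-separated at $x$. Then $\omega\le\gamma_x(t+1)<\infty$, and
$$g_{k+1}(x')\ge g_{k+1}(x)-2\omega>(K\lambda_k+2t)\gamma_x(t+1)\ge(K\lambda_k+2t)\gamma_{x'}(t).$$
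So $k$ is $t$-separated at $x'$, as is the rank $m$. This gives $z_t(x')\le z_{t+1}(x)$. The other inequality is symmetric. ∎

### 5.3 The mechanism

**Algorithm (Rank calibration).** Take $n_\ell=n_\ell(\eta)$ from Lemma 2.3, and write $z=z(x)$.

1. *Choose a level.* For $\ell=0,1,\dots$, run
$$\mathrm{Test}\bigl(\#\{1\le t\le2n_\ell:z_t\le D_\ell\};\,n_\ell,\,2n_\ell\bigr)$$
until it stops.
2. *Choose a rank.* At the stopping level, draw $\bar k=\mathrm{IP}_\ell(z_1,\dots,z_{n_\ell})$. If $\bar k=m$, return a uniformly random candidate.
3. *Choose a margin.* For $j\ge0$, put
$$k_j=\min\{\bar k,\lfloor D^{2^j}\rfloor\},\qquad a_j=2^{-j}g_{k_j+1}(x),\qquad b=\max_j a_j.$$
For $j=0,1,\dots$, run $\mathrm{Test}(a_j/b;\,1/2,\,1)$ until it stops.
4. *Sample.* At the stopping index $j$, return $R\sim P_x^{k_j}$.

Step 3 is needed because a rank above a separated rank need not be separated, since $\lambda_k$ grows with $k$.

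**Theorem 5.3 (Rank-calibration privacy).** The algorithm is well defined and $(\varepsilon,\delta)$-DP.

*Proof.* Step 1 stops by level $\ell(m)$, because the count there is $2n_\ell$. At a stopping level the count exceeds $n_\ell$, so $z_{n_\ell}\le D_\ell$. Thus Step 2 has a valid input, and $\bar k\ge z_1$.

Suppose $\bar k<m$. Then the rank $z_1$ satisfies (7) with $t=1$. For the index $j$ with $2^j=\lambda_{z_1}$ we have $k_j\ge z_1$, and so

$$b\ge 2^{-j}g_{z_1+1}(x)>K\,\mathrm{LS}_q(x)\ge0. \tag{8}$$

The maximum defining $b$ is attained because $a_j\to0$. Step 3 stops no later than the first index attaining it. At a stop, $a_j>b/2>0$, so Step 4 is defined.

Now fix $x\sim x'$. We show that each step costs at most $\eta$ on histories possible under both inputs. After Step 2 the two runs share $\bar k$, and (8) gives $b,b'>K\omega$.

*Step 1.* By Lemma 5.2 the two counts differ by at most one. Since $n_\ell\ge24\cdot2^\ell\eta^{-1}\log D$, condition (4) holds with budget $\eta2^{-\ell-1}$. These budgets sum to at most $\eta$.

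*Step 2.* Lemmas 5.2 and 2.3 apply.

*Step 3.* If both runs reach round $j$, then neither maximum is attained before $j$. For $i\ge j$ we have $|a_i-a'_i|\le2\omega2^{-j}$. Hence also $|b-b'|\le2\omega2^{-j}$, and
$$\Bigl|\frac{a_j}{b}-\frac{a'_j}{b'}\Bigr|\le\frac{|a_j-a'_j|+(a_j/b)|b-b'|}{b'}\le\frac{4\cdot2^{-j}}{K}=\frac{\eta2^{-j}}{25\log D}.$$
So (4) holds with budget $\eta2^{-j-1}$. These budgets also sum to at most $\eta$.

*Step 4.* If both runs stop at $j$, both values of $g_{k_j+1}$ exceed $2^{j-1}K\omega=50\cdot2^j\eta^{-1}\omega\log D$. Since $\log(2k_jD)\le3\cdot2^j\log D$, Lemma 5.1 applies.

The total is $4\eta=\varepsilon$. ∎

**Utility analysis.** Define
$$T_k=2n_{\ell(k)},\qquad A_k=K\lambda_k+2T_k.$$
Since $2^y\ge y^2$ for $y\ge4$, we have $D_j\ge D^{2^j}$, and therefore $2^{\ell(k)}\le\lambda_k$. Minimality of $\lambda_k$ gives $\lambda_k\log D\le2\log(kD)$. Hence
$$T_k=O\bigl(2^{\ell(k)}\varepsilon^{-1}\log D\bigr),\qquad A_k=O\bigl(\varepsilon^{-1}\log(kD)\bigr).$$

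**Theorem 5.4 (Range-independent regret).** Let $x$ be any dataset and $1\le k\le m$. If at most $k$ candidates have gap at most $A_k\gamma_x(T_k)$, then with probability one
$$\mathrm{Reg}_q(x,R)\le A_k\,\gamma_x(T_k).$$
In particular, this bound always holds for $k=m$.

*Proof.* By hypothesis $k$ is $T_k$-separated. So the rank $\kappa=z_{T_k}(x)$ satisfies $\kappa\le k\le D_{\ell(k)}$. The count at level $\ell(k)$ is then $2n_{\ell(k)}$, and Step 1 stops by that level. Consequently $\bar k\le\kappa$.

Whether the algorithm returns in Step 2 or Step 4, we have $g(x,R)\le g_{\bar k}(x)\le g_\kappa(x)$. If $\kappa=1$, this is zero. Otherwise $\kappa-1$ is not $T_k$-separated, so
$$g_\kappa(x)\le(K\lambda_{\kappa-1}+2T_k)\gamma_x(T_k)\le A_k\gamma_x(T_k).\qquad∎$$

The algorithm takes neither $k$ nor $\rho$ as input. It accesses $x$ only through the $m$ scores and the values $\gamma_x(t)$ for $t\le T_m$.

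**Corollary 5.5 (Achievable radius and factor).** For every score and envelope, some $(\varepsilon,\delta)$-DP mechanism has regret at most $A\gamma_x(t)$ with probability at least $1-\rho$ at every $x$, where $t=O(\tau)$ and $A=O(\alpha)$.

*Proof.* If $m/\rho>D$, use Theorem 5.4 with $k=m$.

Otherwise we follow [1, 12]. Let $t=\lceil2\varepsilon^{-1}\log(m/\rho)\rceil$. Let $L(x,r)$ be the least $i\in\{0,\dots,t\}$ with $g(x,r)\le2i\gamma_x(i)$, or $t+1$ if there is none. Here $0\cdot\infty=0$.

For $x\sim x'$, the inequality $g(x',r)\le2i\gamma_{x'}(i)$ implies $g(x,r)\le2(i+1)\gamma_x(i+1)$. So $L$ has global sensitivity at most one, and sampling with weights $e^{-\varepsilon L/2}$ is $\varepsilon$-DP. Maximizers have $L=0$, so $L(x,R)=t+1$ has probability at most $\rho$. Outside this event the regret is at most $2t\gamma_x(t)$. ∎

## 6 Lower bounds

Theorem 4.3 of [15] rules out a range-independent guarantee for one Gibbs rule. The bounds here apply to every mechanism, including mechanisms designed for a given score.

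We first show that lattice instances are also hard under ordinary add/remove adjacency. The averaging argument is in the spirit of reductions to oblivious mechanisms [3].

**Lemma 6.1 (From records to the lattice).** Let $q$ be a score on $\mathbb Z^V$. Evaluate it on finite multisets of records from $U=\{-1,0,1\}^V$ through their sum. If an $(\varepsilon,\delta)$-DP mechanism satisfies (1) on these multisets under add/remove adjacency, then one does so on the lattice.

*Proof.* Adding or removing a record moves the sum by at most one lattice step, and every step is realized by an addition. So $\mathrm{LS}^{(t)}_q$ agrees in the two models.

For each $w\in\mathbb Z^V$, fix a dataset $X(w)$ with sum $w$. For $h\in\mathbb N^U$, let $X(s,h)$ consist of $h_u$ copies of each $u\in U$, together with $X(s-\sum_u h_uu)$. Its sum is $s$. If $e_u$ is the unit vector at $u$, then $X(s+u,h+e_u)$ is $X(s,h)$ with the record $u$ added.

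On input $s$, run the given mechanism on $X(s,h)$, with $h$ uniform in $\{1,\dots,H\}^U$. This satisfies (1). The laws of $h$ and $h+e_u$ are at total variation distance $1/H$, so the new mechanism is $(\varepsilon,\delta+e^\varepsilon/H)$-DP.

There are countably many inputs and finitely many outputs. Along a subsequence $H\to\infty$, all output probabilities therefore converge. The limit is the required mechanism. ∎

**Theorem 6.2 (Necessary radius and factor).** Fix an integer $t\ge0$ and a finite $A>0$. Suppose that every score with $m$ candidates admits an $(\varepsilon,\delta)$-DP mechanism satisfying (1). Then
$$t+2\ge\tau/32\qquad\text{and}\qquad A=\Omega(\alpha).$$
This holds even if the hypothesis covers only scores of finite global sensitivity under add/remove adjacency.

*Proof.* By Lemma 6.1 it suffices to use lattice scores of finite global sensitivity.

*Packing.* Suppose inputs $s^1,\dots,s^m$ have pairwise distance at most $n$, and a mechanism returns $r$ at $s^r$ with probability at least $1-\rho$. At $s^1$, some $r\ne1$ has probability at most $2\rho/m$. By (3), $9/10\le3e^{n\varepsilon}/E$. Since $E\ge20$,

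$$n\ge\frac{\log E}{2\varepsilon}. \tag{9}$$

*The radius when $\ell(m)\le3$.* Take $q(s,r)=\operatorname{sgn}(s_r)$ on $\mathbb Z^m$. Let $s^r$ equal $t+2$ in coordinate $r$ and $-(t+2)$ elsewhere. Then $\mathrm{LS}^{(t)}_q(s^r)=0$, so (1) requires the output $r$. By (9), $t+2\ge\log E/(4\varepsilon)\ge\tau/32$.

*The radius when $\ell(m)\ge4$.* Put $j=\ell(m)-3$ and $N=N_j$. Then $m>D_{j+2}\ge N_{j+1}=N^N$. Take as candidates the strings of length $N$ over an alphabet of size $N$. Any remaining candidates duplicate a fixed string.

Let $V$ be the set of nonempty strings of length at most $N$, and write $r|i$ for the length-$i$ prefix of $r$. With $\Lambda=A+2$, define
$$q(s,r)=\sum_{i=1}^N\Lambda^{-i}\operatorname{sgn}(s_{r|i}),\qquad s\in\mathbb Z^V.$$

We turn a selector for $q$ into an interior point algorithm. Given a chain $z$ in $\{0,\dots,N-1\}$ of length $n\ge t+2$, draw a uniform string $y$ of length $N$. For each $v\in V$ of length $i$, set
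$$s_v=\begin{cases}c_i(z),&v=y|i,\\-c_i(z),&v\ne y|i.\end{cases}$$
Run the selector on $s$, and return the length $L$ of the longest common prefix of its output $R$ and $y$. For fixed $y$, interlacing chains give equal or adjacent inputs. Hence the laws of $L$ are $\varepsilon$-close.

By (5), signs at levels $i\le z_1$ do not change within distance $t+1$ of $s$. Thus
$$A\cdot\mathrm{LS}_q^{(t)}(s)\le\frac{2A\Lambda^{-z_1}}{\Lambda-1}<2\Lambda^{-z_1}.$$
The string $y$ maximizes every term of the score. If $L<z_1$, then $R$ loses $2\Lambda^{-z_1}$ at level $z_1$ alone. So $\Pr[L<z_1]\le\rho$.

Also by (5), $s$ depends on $y$ only through its first $z_n$ symbols. Symbol $z_n+1$ of $y$ is therefore independent of $R$, and $\Pr[L>z_n]\le1/N$. Lemma 2.4 now gives $t+2\ge2^j\log D/(4\varepsilon)=\tau/32$.

*The factor.* Take $q(s,r)=s_r$ on $\mathbb Z^m$, so that $\mathrm{LS}^{(t)}_q\equiv1$. At $s^r=(\lfloor A\rfloor+1)e_r$, guarantee (1) requires the output $r$. By (9), $\lfloor A\rfloor+1\ge\log E/(2\varepsilon)>1$. Hence $A\ge\log E/(4\varepsilon)$.

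Next let $\mathcal M$ be the selector and $n=\lfloor1/\varepsilon\rfloor$. By (3) and $e/D\le1/32$, the map $s\mapsto\mathcal M(ns)$ satisfies Lemma B.1 with $a=e$. Therefore $A\ge n\lfloor\log m/\log(32e)\rfloor$. The two bounds together give $A=\Omega(\varepsilon^{-1}\log(mE))$. ∎

Taking $m=k$ and $\rho$ small shows that $T_k$ and $A_k$ in Theorem 5.4 have optimal order for every $k\ge2$.

## 7 Applications

### 7.1 Certificate search

Section 6 of [15] assumes a public grid $0<b_1<\dots<b_J$, with $b_J$ at least the global sensitivity. It also assumes $1$-Lipschitz certificates $\phi_i$ with $0\le\phi_i(x)\le d(x,\{y:\mathrm{LS}_q(y)>b_i\})$.

For certificates nondecreasing in $i$, Proposition 6.3 there gives regret $O(b_i\varepsilon^{-1}\log(m/\rho))$ once $\phi_i(x)$ is of order $\varepsilon^{-1}\log J\,\log(\log J/(\delta\rho))$. We lower this requirement and drop the monotonicity assumption.

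**Corollary 7.1 (Shorter certificates).** For an absolute constant $C$, some $(\varepsilon,\delta)$-DP mechanism has regret $O(b_i\varepsilon^{-1}\log(m/\rho))$ with probability at least $1-\rho$ whenever
$$\phi_i(x)>C\,2^{\ell(\min\{m,J\})}\,\varepsilon^{-1}\log D.$$

*Proof.* Put $\gamma_x(t)=\min(\{b_J\}\cup\{b_i:\phi_i(x)>t\})$. If $\phi_i(x)>0$, then $b_i\ge\mathrm{LS}_q(x)$. If $\phi_i(x)>t+1$ and $x'\sim x$, then $\phi_i(x')>t$. So $\gamma$ is an envelope.

If $m\le J$, apply Corollary 5.5. Otherwise let $n=n_{\ell(J)}(\varepsilon/2)$, and apply Lemma 2.3 to the grid indices of $\gamma_x(1),\dots,\gamma_x(n)$. These chains interlace on edges. The resulting scale always lies in $[\mathrm{LS}_q(x),\gamma_x(n)]$. Run EM at that scale with budget $\varepsilon/2$. ∎

### 7.2 Sensitivity hierarchies

A hierarchy [15, Definition 5.4] consists of finite nonnegative functions $H_0,\dots,H_p$ with $H_0\ge\mathrm{LS}_q$ and $H_{j+1}\ge\mathrm{LS}_{H_j}$. Here $p\ge1$, and $H_p$ is a positive public constant.

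**Theorem 7.2 (Hierarchy regret).**

(a) For every hierarchy, some $(\varepsilon,\delta)$-DP mechanism satisfies, with probability at least $1-\rho$,
$$\mathrm{Reg}_q(x,R)\le\frac8\varepsilon\log\frac m\rho\;\sum_{j=0}^p\frac{T^j}{j!}H_j(x),\qquad T=O\bigl(2^{\ell(p)}\varepsilon^{-1}\log D\bigr).$$

(b) Let $m\ge D\ge1000$ and $t=\lfloor\log(D/32)/(3\varepsilon)\rfloor$. Fix $h_0,\dots,h_p\ge0$ with $h_p>0$. There are a dataset graph, a score and a hierarchy with the following property. Every $(\varepsilon,\delta)$-DP mechanism has, at some $x$ with $H_j(x)=h_j$ for all $j$, regret
$$\Omega\Bigl(\frac{\log m}{\varepsilon}\sum_{j=0}^p\binom tj h_j\Bigr)$$
with probability greater than $1/2$.

*Proof.* (a) Put $\gamma_x(t)=\sum_j H_j(x)t^j/j!$. On an edge, $H_j(x')\le H_j(x)+H_{j+1}(x)$ for $j<p$. Together with $t^j+jt^{j-1}\le(t+1)^j$ for $j\ge1$, this shows that $\gamma$ is an envelope.

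Let $n=n_{\ell(p)}(\varepsilon/2)$ and $T=2n$. Since $0<\gamma_x(2n)\le2^p\gamma_x(n)$, the chain $\lceil\log_2\gamma_x(n+i)\rceil$, $1\le i\le n$, has width at most $p$. These chains interlace on edges. Lemma 2.3 returns $a$ with $\mathrm{LS}_q(x)\le2^a\le2\gamma_x(T)$. Run EM at scale $2^a$ with budget $\varepsilon/2$.

(b) Use vertices $(s,i)\in\mathbb Z^m\times\{0,\dots,t\}$. Join $(s,i)$ to $(s,i+1)$, and join $(s,t)$ to $(s',t)$ when $s\sim s'$. With $h_j=0$ for $j>p$, put
$$H_j(s,i)=\sum_{l\ge0}\binom il h_{j+l},\qquad \Gamma=\sum_j\binom tj h_j,\qquad q((s,i),r)=\Gamma s_r.$$
Pascal's rule gives $H_j(s,i+1)-H_j(s,i)=H_{j+1}(s,i)\le H_{j+1}(s,i+1)$. The score changes only within layer $t$, where $H_0=\Gamma$. So this is a hierarchy, and $H_j(s,0)=h_j$.

If $s\sim s'$, then $(ts,0)$ and $(ts',0)$ are at distance at most $3t$. By (3), the map $s\mapsto\mathcal M(ts,0)$ satisfies Lemma B.1 with $a=D/32$. At some such input, the regret is at least $\Gamma t\lfloor\log m/\log D\rfloor$ with probability greater than $1/2$. Finally, $t=\Theta(\varepsilon^{-1}\log D)$. ∎

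For $p\le t/2$ we have $\binom tj\ge(t/2)^j/j!$. In that range and at constant $\rho$, the two bounds agree up to a constant factor and a constant rescaling of $T$.

Theorems 5.5 and 5.6 of [15] divide $\varepsilon$ among $p$ releases. By the AM–GM inequality, the coefficient of $H_p$ in their scale bound is at least $(p\,\varepsilon^{-1}\log(1/(2\delta)))^p$. For $p\le D$, ours is $T^p/p!=(O(\varepsilon^{-1}\log D)/p)^p$. This is smaller by a factor $(\Omega(p))^{2p}$.

### 7.3 Medians of unknown scale

Let $x$ have $2\nu-1$ records, under replacement adjacency. Let $q(x,r)$ be the median of $f_r(x_1),\dots,f_r(x_{2\nu-1})$, where the $f_r$ are unbounded real functions. The global sensitivity is infinite and the dataset graph has finite diameter. Hence there is no finite cap, smooth upper bound, or hierarchy.

Write $f_{r,(i)}$ for the sorted values. Replacing a record shifts each order statistic by at most one position. Therefore
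$$\gamma_x(t)=\max_r\bigl(f_{r,(\nu+t+1)}-f_{r,(\nu-t-1)}\bigr)\qquad(t\le\nu-2),$$
with $\gamma_x(t)=\infty$ for larger $t$, is an envelope.

Theorem 5.4 gives a finite regret bound as soon as $\nu\ge T_m+2$. For $m\le2^D$, this takes $O(\varepsilon^{-1}\log D)$ records. The dampening bound in Table 1 is finite only with $\Omega(\varepsilon^{-1}\log(m/\rho))$ records.

## 8 Conclusions

A private selector can follow the sensitivity in a bounded neighborhood of its input, although no privately released scale can. Releasing a rank achieves this with optimal radius and factor, and the guarantee adapts to the number of near-optimal candidates.

The optimality is in the worst case over scores, and our constants are large and unoptimized. The mechanism also needs a computable envelope. We do not claim to improve the smooth-sensitivity bounds of [15] at a fixed smoothness parameter.

## Appendix A. Proofs for Section 2

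### Proof of Lemma 2.2

Let $w,w'$ be the weights, $W,W'$ their totals, and $P,P'$ the laws. Put $a=e^{\eta/2}$. Pointwise, $w+1\le a(w'+1)$, and symmetrically. Summing over the respective supports gives
$$w(F)\le aw'(F)+(a-1)M,\qquad W'\le aW+(a-1)M.$$
With $\theta=(a-1)M/W$, it follows that
$$P(F)\le aP'(F)(a+\theta)+\theta\le e^\eta P'(F)+(e^\eta-1)M/W.$$
Finally, $e^\eta-1\le1.72\eta$ and $W\ge2MD-1\ge1.99MD$. ∎

### Proof of Lemma 2.3

Set
$$\eta_\ell=\frac{\eta}{(\ell+1)(\ell+2)},\qquad s_\ell=2(\ell+1)(\ell+2)(\ell+3)\sigma,$$
and let $n_0=24\sigma$ and $n_\ell=2n_{\ell-1}+6s_\ell$. The bounds on $n_\ell$ follow from $\sum_{i\ge1}(i+1)(i+2)(i+3)2^{-i}=90$.

We construct $\mathrm{IP}_\ell$ by induction, with total budget $\sum_{i\le\ell}\eta_i\le\eta$. For an integer $a$, let
$$\mathrm{dep}(a)=\min\bigl\{\#\{i:z_i\le a\},\ \#\{i:z_i\ge a\}\bigr\}.$$
This depth is positive exactly at interior points. It changes by at most one between interlacing chains.

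*Base case.* Sample from $\mathrm{TG}(u)$ with $u=\eta_0\,\mathrm{dep}/2$. At most $2D+1$ values are positive. A median has depth at least $12\sigma$, so $\max u\ge3\log D\ge\log(2(2D+1)D)$. Lemma 2.2 applies.

*The recursive call.* Let $\ell\ge1$, $n=n_\ell$ and $s=s_\ell$. Put $w_i=\min_l(z_{l+i}-z_l)$, which is nondecreasing in $i$. If $z'$ interlaces with $z$, then
$$z'_{l+i+1}-z'_{l+1}\le z_{l+i+2}-z_l.$$
Thus $w'_i\le w_{i+2}$, and symmetrically.

Let $\psi(w)=\min\{j\ge0:w<2^j\}$, and define $y_i=\psi(w_{4s+2i})$ for $1\le i\le n_{\ell-1}$. The chains $y,y'$ interlace, and their entries lie in $[0,D_{\ell-1}+2]$. Draw $j=\mathrm{IP}_{\ell-1}(y)$.

*The output.* Put $h=\lceil2^{j-1}\rceil$. On the multiples $a$ of $h$, define
$$f(a)=\min\Bigl\{\mathrm{dep}(a),\ \tfrac12\#\{i:|z_i-a|<3h\}-s\Bigr\}.$$
Return a sample from $\mathrm{TG}(\eta_\ell f/2)$. Every possible output is an interior point. For fixed $j$, the function $f$ changes by at most one between interlacing chains.

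Each $z_i$ is counted for at most six multiples of $h$, and $f(a)>0$ requires a count above $2s$. Since $s\ge48\sigma$, at most $M=3n/s\le69\cdot2^\ell$ values are positive.

It remains to show that $\max f\ge s$. Since $j\ge y_1$, some interval $I_1=[z_l,z_{l+4s}]$ has length below $2h$. Since $j\le\psi(w_{n-2s})$, the interval $I_2=[z_s,z_{n-s}]$ contains at least $h$ integers. All of them have depth at least $s$.

The two intervals meet, because $l+4s\ge s$ and $l\le n-s$. Take $h$ consecutive integers in $I_2$ that include a point of $I_1$. One of them, $a$, is a multiple of $h$. The $4s+1$ entries $z_l,\dots,z_{l+4s}$ are at distance below $3h$ from $a$, so $f(a)\ge s$.

Thus $\max(\eta_\ell f/2)\ge(\ell+3)\log D\ge\log(2MD)$. Lemma 2.2 and composition complete the induction. ∎

### Proof of Lemma 2.4

We have $N_0^2\le2^D=D_1$, and $N_{j+1}^2=2^{2N_j\log_2N_j}\le2^{N_j^2}$. By induction, $N_j^2\le D_{j+1}$.

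*Halving.* An algorithm for chains of length $2n$ on $N^N$ points yields one for length $n$ on $N$ points. The privacy is unchanged, and the failure probability grows by at most $1/N$.

To see this, clip outputs to the domain, and identify the larger domain with the length-$N$ strings over $N$ symbols in lexicographic order. Draw a uniform string $y$. Let $a(i)$ and $b(i)$ be the least and greatest strings that share their first $i$ symbols with $y$. On input $z$, run the given algorithm on
$$a(z_1),\dots,a(z_n),\ b(z_n),\dots,b(z_1).$$
The map $a$ is nondecreasing, $b$ is nonincreasing, and $a(i)\le y\le b(i')$ for all $i,i'$. So this is a chain, and interlacing is preserved.

Return the length of the longest common prefix of the output and $y$. If the call succeeds, this length is at least $z_1$. The call is independent of symbol $z_n+1$ of $y$, so the length exceeds $z_n$ with probability at most $1/N$.

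*Packing.* Put $n=\lceil n^*/2^j\rceil$. Start at length $2^jn$ and halve $j$ times. This gives an algorithm for length $n$ on $N_0$ points with failure probability at most $1/10+\sum_{i\le j}1/N_i\le0.12$.

On the all-zero chain, some $a\in\{0,\dots,N_0-1\}$ has probability at most $1/D$. On the all-$a$ chain, it has probability at least $0.88$. These chains are joined by $n$ interlacing steps, so (3) gives $0.88\le2e^{n\varepsilon}/D$. Hence $n\ge\log D/(2\varepsilon)>2$, and
$$n^*>2^j(n-1)\ge2^j\log D/(4\varepsilon).\qquad∎$$

## Appendix B. Proof for Section 6

**Lemma B.1 (Regret at unit sensitivity).** Let $a\ge1$. Suppose a mechanism $\mathcal M:\mathbb Z^m\to\{1,\dots,m\}$ satisfies
$$\Pr[\mathcal M(s)\in F]\le a\Pr[\mathcal M(s')\in F]+1/32$$
for all $s\sim s'$ and all $F$. Then for some $s$, with probability greater than $1/2$,
$$\max_r s_r-s_{\mathcal M(s)}\ge\lfloor\log m/\log(32a)\rfloor.$$

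*Proof.* Put $\pi=1/(32a)$. Draw independent nonnegative integers $Z_1,\dots,Z_m$ with $\Pr[Z_r\ge j]=\pi^j$. For $i\in\{0,1\}$, let $F_i$ be the set of $r$ for which $Z_r$ is positive and has parity $i$. Put $Z^i=Z-\mathbf 1_{F_i}$.

Given $Z^i$, each $r$ belongs to $F_i$ with probability at most $\pi$. Indeed, whenever $Z_r=Z^i_r+1$ is consistent with $Z^i$, so is $Z_r=Z^i_r$, and their probabilities have ratio $\pi$. Hence $\Pr[\mathcal M(Z^i)\in F_i]\le\pi$.

Apply the hypothesis for each fixed $Z$ and average. This gives $\Pr[\mathcal M(Z)\in F_i]\le1/16$, so $Z_{\mathcal M(Z)}=0$ with probability at least $7/8$.

For $h=\lfloor\log m/\log(32a)\rfloor$, we have $m\pi^h\ge1$. Thus $\max_r Z_r\ge h$ with probability at least $1-1/e$. Both events occur with probability at least $7/8-1/e>1/2$. Some value $s$ of $Z$ therefore has the claimed property. ∎
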